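# How Much Search Does Probabilistic Learning Need? Nearly Tight Bounds for Learning the $n$-Best Probabilities of a CRF

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional random fields (CRFs) give probabilities, but their training sums over all outputs. Perceptron-style methods need only a decoder. The SAPO method of Sun et al. seeks both advantages by normalizing over the top $n$ outputs, but its guarantee requires this list to approximate the full gradient. We determine how much search probabilistic learning requires. The goal is an $n$-best list, with probabilities, whose total variation distance from the true conditional distribution is within $\epsilon$ of the best possible on $n$ outputs. For a CRF with $d$ weights and outputs of length $L$, we show that $\tilde O(d/\epsilon^2)$ examples and $O(nL^2)$ decoder calls per example suffice, however much probability lies outside the list. Conversely, for every $\delta>0$ and all large $n$, every learner needs $n^{1-\delta}d/\epsilon^2$ calls. The lower bound holds with $L=O_\delta(\log n)$, unlimited labeled data, and arbitrary unary perturbations of the decoder.

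## 1. Introduction

Structured models are usually trained in one of two ways. Likelihood methods such as CRFs [2] handle noisy labels and provide probabilities, at the price of a partition function. Search-based methods such as the structured perceptron [3] only look for high-scoring outputs. Search can be much easier than summation. For example, attractive binary models are decoded by a minimum cut, while approximating their partition function is #BIS-hard [9].

Sun et al. [1] ask whether probabilistic training can be as easy as decoding. Their method, SAPO, normalizes the scores of the top $n$ outputs and uses the result in place of the CRF distribution. They prove convergence to a neighborhood of the CRF optimum when the resulting update is close to the true gradient. This leaves two questions.

- The condition can force $n$ to be exponential in the output length. Can a short list and its probabilities be learned correctly when much of the probability lies elsewhere?
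- A learner could replace long lists by perturbed decoding, local comparisons, or more data. Can any such method learn the same probabilities with much less search?

We answer yes to the first question and no to the second. Our contributions are the following.

- **Method.** We keep the SAPO update and change its list. The new list has at most $3n$ outputs and is found by searching along the prefixes of the gold output.
- **Upper bound.** The learned $n$-best probabilities approach the best possible approximation to the truth on $n$ outputs. The rate does not depend on $n$ or on the number of outputs, and the bound allows misspecification. No margin or mixing condition is needed.
- **Lower bound.** The total number of decoder calls is nearly optimal in $n$, $d$ and $\epsilon$ simultaneously. In particular, learning a CRF with a single weight from a black-box decoder can take $2^{\Omega(L)}$ calls.

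## 2. Proposed method

We give the algorithm first and then compare it with its closest relatives.

### 2.1. Search-based learning with gold-prefix lists

An input $x$ has a nonempty set of outputs $\mathcal Y(x)\subseteq\{0,1\}^L$. Larger tag sets are written in binary. The features $F(x,y)\in\mathbb R^d$ satisfy $\|F(x,y)-F(x,y')\|\le D$, and the weights lie in a convex body $W\subset\mathbb R^d$ of diameter $R$. For $y\in S\subseteq\mathcal Y(x)$, put

$$
p_w(y\mid S)=\frac{\exp(w^\top F(x,y))}{\sum_{y'\in S}\exp(w^\top F(x,y'))}.
$$

The CRF $p_w(\cdot\mid x)$ is the case $S=\mathcal Y(x)$. Training examples are independent draws from a distribution with an arbitrary conditional law $q(\cdot\mid x)$.

A *decoder call* takes $x$, weights $w\in W$ and a prefix $u$. It returns the highest-scoring output that begins with $u$, together with its features, or reports that there is none. Ties are broken lexicographically throughout.

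Given $x$ and $w$, define a *block* for every prefix $u$, in order of length:

> $B_u$ consists of the $n$ best outputs that begin with $u$ and lie in no block of a shorter prefix. If fewer than $n$ remain, it consists of all of them.

The blocks partition $\mathcal Y(x)$, and $B_\varnothing$ is the usual $n$-best list. This is McCreight's priority search tree [4] with $n$ items per node. Define the *lists*

$$
S_u=B_u\cup B_{u0}\cup B_{u1},
$$

where blocks beyond length $L$ are empty. The nonempty lists with $|u|$ even form a partition $\mathcal P_0$ of $\mathcal Y(x)$. Those with $|u|$ odd, together with $B_\varnothing$, form a second partition $\mathcal P_1$.

**Algorithm 1.** Start at the centroid $w_1$ of $W$. For $t=1,\dots,T$:

1. Draw an example $(x_t,y_t)$ and a fair bit $b$.
2. Using $w_t$, find the cell $S_t$ of $\mathcal P_b$ that contains $y_t$.
3. Put $\ell_t(w)=-\log p_w(y_t\mid S_t)$, with $S_t$ held fixed.
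4. Update the weights by one of the two rules below.

Return an iterate $\hat w$ chosen uniformly from $w_1,\dots,w_T$.

The *gradient rule* is the SAPO step on the new list, followed by projection onto $W$:

$$
w_{t+1}=\Pi_W\Big[w_t+\gamma F(x_t,y_t)-\gamma\sum_{y\in S_t}p_{w_t}(y\mid S_t)F(x_t,y)\Big].
$$

The *mean rule* takes $w_{t+1}$ to be the mean of the log-concave density $\pi_{t+1}\propto\exp(-\frac12\sum_{s\le t}\ell_s)$ on $W$.

At test time we report the same object as SAPO: the $n$-best list with its normalized scores,

$$
P^{(n)}_w(\cdot\mid x)=p_w(\cdot\mid B_\varnothing).
$$

### 2.2. Comparison and discussion

SAPO compares the gold output with the top of the ranking even when it is not in the list, and this biases the update. Let $F$ count the ones in $y\in\{0,1\}^L$, and let each label be one independently with probability $0.6$. For $w>0$, an output with $k$ zeros is beaten by at least $2^k-1$ others. Every top-$n$ output therefore has at least $L-\log_2 n$ ones. If $n<2^{0.4L}$, the expected SAPO update is negative at every positive weight, including the true one.

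In Algorithm 1 the partition is determined before the label is seen. Given its cell, the label has law $q(\cdot\mid S_t)$, so this bias disappears. Conditioning on sets of outputs is the principle behind contrastive objectives [6, 10]. What our partitions add is that small errors within the cells imply a small error in the global $n$-best list.

## 3. Theoretical analysis

We define the objective, give the convergence rate, and then show that the amount of search is nearly optimal.

### 3.1. Objective function and update term

Write TV for total variation distance. The least distance from $q(\cdot\mid x)$ to a distribution on at most $n$ outputs is $1-\max_{|A|\le n}q(A\mid x)$. We measure the excess over this optimum:

$$
\Delta_n(w,x)=\mathrm{TV}\big(q(\cdot\mid x),P_w^{(n)}(\cdot\mid x)\big)-\Big(1-\max_{|A|\le n}q(A\mid x)\Big).
$$

A small excess requires both a good list and good probabilities on it. For $n=1$ it is the excess zero-one error. For $n\ge|\mathcal Y(x)|$ it is the total variation error of the whole CRF.

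**Lemma 1 (Local errors control the list).** *Fix $x$ and $w$. Let $S$ be the cell selected by Algorithm 1 when $y\sim q(\cdot\mid x)$. Then*

$$
\Delta_n(w,x)\le 6\,\mathbb E_S\,\mathrm{TV}\big(q(\cdot\mid S),p_w(\cdot\mid S)\big).
$$

The constant depends on neither $n$ nor $L$. The proof is in Appendix A.1.

### 3.2. Convergence and convergence rate

Let $\alpha=\inf_{w\in W}\mathbb E_x\,\mathrm{KL}(q(\cdot\mid x)\,\|\,p_w(\cdot\mid x))$ be the approximation error of the CRF family.

**Theorem 1 (Upper bound).** *Algorithm 1 makes at most $(2L+1)(nL+1)$ decoder calls per example. For every data distribution, the gradient rule with $\gamma=R/(D\sqrt T)$ satisfies*

$$
\mathbb E\,\Delta_n(\hat w,x)^2\le18\Big(\alpha+\frac{RD}{\sqrt T}\Big).
$$

*The mean rule satisfies, for an absolute constant $C$,*

$$
\mathbb E\,\Delta_n(\hat w,x)^2\le C\Big(\alpha+\frac{d\log(2+RDT)}{T}\Big).
$$

The proof is in Appendix A.2, which also explains why the mean rule can be run in randomized polynomial time.

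When $\alpha=0$, expected excess $\epsilon$ is reached with $\tilde O(d/\epsilon^2)$ examples and $\tilde O(nL^2d/\epsilon^2)$ calls. Here $\tilde O$ hides a logarithm of $d$, $RD$ and $1/\epsilon$. If the $n$ most probable outputs carry mass $1-\tau$ on average, the reported list is within $\tau+\epsilon$ of the entire true distribution, on average. The decoder only has to work on $W$, so the theorem covers models with attractive weights decoded by minimum cuts.

### 3.3. Optimality of the search cost

For the lower bound we make the learner stronger in three ways.

- It sees the gold outputs and their feature vectors for an infinite sequence of examples, free of charge.
- It accesses training inputs through a *perturbed decoder*. A call specifies an example, $v\in\mathbb R^d$ and $\theta\in\mathbb R^L$. It returns the maximizer of $v^\top F(x,y)+\theta^\top y$ over $\mathcal Y(x)$, with its features.
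- It has unlimited computation and may return any predictor $\hat q$. The predictor may inspect all outputs and features of the test input.

One perturbed call can fix any set of labels, evaluate a chosen output, perform Hamming-augmented decoding, or take a perturb-and-MAP step [16] with unary noise.

**Theorem 2 (Lower bound).** *For every $\delta>0$ there are $C_\delta$ and $n_\delta$ with the following property. Let $n\ge n_\delta$, $d\ge1$ and $0<\epsilon\le1/50$. There is a family of data distributions, indexed by $w\in\{\pm25\epsilon\}^d$, with*

$$
q=p_w,\qquad |\mathcal Y(x)|\le n,\qquad L\le C_\delta\log n,\qquad \|F(x,y)\|=1,
$$

*such that any randomized learner making at most $n^{1-\delta}d/\epsilon^2$ perturbed calls in total has*

$$
\mathbb E\,\mathrm{TV}\big(q(\cdot\mid x),\hat q(\cdot\mid x)\big)>\epsilon
$$

*on some member of the family.*

The proof is in Appendices A.3–A.5. On this family the best $n$-output approximation has error zero, so both theorems concern the same objective. They determine the number of calls as $nd/\epsilon^2$, up to $n^\delta$, $L^2$ and a logarithm. In the worst case, an exponential output space costs little more than a space of $n$ outputs, and on the latter no method does much better than enumeration.

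The difficulty is that labels guide the search. One can hide a large group of outputs behind a smaller group, but labels occasionally fall in the smaller group. A learner can recognize these examples cheaply and spend its calls on them, so a single hiding step gives a bound of only about $\sqrt n$. We hide groups at many scales. At each scale we also add decoy inputs whose typical labels look like these rare, informative labels.

## 4. Related work

Vickrey et al. [6] prove consistency for a class of contrastive objectives and generate contrast sets by MAP inference. Pseudo-likelihood [10] and pseudo-max [11] use local comparisons. Efficiency guarantees for pseudo-likelihood depend on functional inequalities for the distribution [12]. Early update [8] also follows gold prefixes. Top-$n$ search has been used to smooth margin losses [15]. Other surrogates give consistent predictions without the CRF partition function [13, 14], with guarantees for a task loss.

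The closest precursor of Lemma 1 is the work of Beygelzimer et al. [7]. Their filter trees and tournaments bound zero-one regret by the regret of pairwise comparisons, which corresponds to $n=1$ here. Lemma 1 controls a list of any length together with its probabilities. The analysis of the mean rule uses the tempered-posterior argument of Zhang [25], combined with Lemma 2 below.

Perturbed optimization gives coarse estimates of the number of outputs [17]. Optimization under parity constraints gives constant-factor estimates [18], but those constraints are outside our oracle model. Recovering parameters from *sufficient statistics* is as hard as approximate counting [19, 20, 21]. Theorem 2 applies to learners that see individual examples and search around them, and we know of no earlier bound of this kind. Hiding a large subtree is a familiar idea from tree-size estimation [22]. The halfspace estimate in Appendix A.3 follows the large-deviation view of random $0/1$ polytopes in [23].

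## 5. Conclusions and future work

A decoder suffices to learn the $n$-best probabilities of a CRF, with about $n$ calls per example up to factors in $L$. In general, neither more data nor unary perturbations can substantially reduce the total number of calls.

The results have two limits. The lower bound treats the decoder as a black box, so it does not restrict algorithms such as forward–backward that use a known factorization. The upper bound concerns whole outputs, and says little when every set of $n$ outputs has negligible mass. Guarantees for per-token accuracy in that regime, the best dependence on $L$, and an experimental evaluation are left for future work.

## Appendix: Proofs

### A.1. Proof of Lemma 1

Suppress $x$. Write $f(y)=\exp(w^\top F(y))$ and $Z(S)=\sum_{y\in S}f(y)$. For each nonempty list define

$$
c_u=\frac{q(S_u)}{Z(S_u)},\qquad \rho_u(y)=q(y)-c_uf(y)\quad(y\in S_u).
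$$

The positive and negative parts of $\rho_u$ each sum to

$$
E_u=q(S_u)\,\mathrm{TV}\big(q(\cdot\mid S_u),p_w(\cdot\mid S_u)\big),
$$

where $E_u=0$ if $q(S_u)=0$.

Let $A$ maximize $q(A)$ over $|A|\le n$. On $B_\varnothing$ we have $P_w^{(n)}\ge c_\varnothing f$. Also $Z(A)\le Z(B_\varnothing)$. Hence

$$
\Delta_n=q(A)-\sum_{y\in B_\varnothing}\min\{q(y),P^{(n)}_w(y)\}
\le\sum_{y\in A}\big(q(y)-c_\varnothing f(y)\big)+\sum_{y\in B_\varnothing}\rho_\varnothing(y)^-. \tag{1}
$$

Let $\bar u$ be $u$ without its last bit. For $y\in B_u$ with $u\neq\varnothing$, telescoping gives

$$
q(y)-c_\varnothing f(y)=\rho_{\bar u}(y)+f(y)\sum_{v}(c_v-c_{\bar v}),
$$

where $v$ runs over the nonempty proper prefixes of $u$. The block $B_v$ lies in both $S_v$ and $S_{\bar v}$, so

$$
(c_v-c_{\bar v})Z(B_v)=\sum_{y\in B_v}\big(\rho_{\bar v}(y)-\rho_v(y)\big).
$$

Let $A_v$ consist of the members of $A$ in blocks strictly below $v$. If $A_v$ is nonempty, then $B_v$ has $n$ members, each scoring at least as high as every member of $A_v$. Thus $\lambda_v=Z(A_v)/Z(B_v)\in[0,1]$ for every nonempty block. The right side of (1) equals

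$$
\sum_{y\in B_\varnothing}\big(1_A(y)\rho_\varnothing(y)+\rho_\varnothing(y)^-\big)
+\sum_{v\ne\varnothing}\sum_{y\in B_v}\big((1_A(y)+\lambda_v)\rho_{\bar v}(y)-\lambda_v\rho_v(y)\big).
$$

Each residual $\rho_u(y)$ has a total coefficient in $[-1,2]$. Therefore $\Delta_n\le3\sum_uE_u$. The algorithm selects the list indexed by $u$ with probability $q(S_u)/2$, which proves the lemma. ∎

### A.2. Proof of Theorem 1

**Number of calls.** Compute $B_\varnothing$ and follow the gold prefixes, computing both child blocks at each step. Stop one level below the block that contains the gold output. This determines $S_t$ from at most $2L+1$ blocks.

We fill the blocks by Lawler's method [5]. Let $E$ be the set of outputs placed so far, and suppose we need the best unplaced output with prefix $u$. If no member of $E$ begins with $u$, one call suffices. Otherwise, consider the extensions of $u$ that are not prefixes of any member of $E$, but whose parents are. They partition the unplaced outputs with prefix $u$, so we take the best of their decoder answers. Each placed output creates at most $L$ such prefixes. With answers cached, the total is at most $(2L+1)(nL+1)$ calls.

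**The comparator.** Fix $w\in W$, and put $K=\mathbb E_x\mathrm{KL}(q\|p_w)$ and $\ell_t^q=-\log q(y_t\mid S_t)$. Given the past, $x_t$ and the bit $b$, the partition is fixed. The chain rule for relative entropy gives

$$
\mathbb E[\ell_t(w)-\ell_t^q]=\mathbb E\,\mathrm{KL}\big(q(\cdot\mid S_t)\,\|\,p_w(\cdot\mid S_t)\big)\le K. \tag{2}
$$

Put $V_t=\mathrm{TV}(q(\cdot\mid S_t),p_{w_t}(\cdot\mid S_t))$. By Lemma 1 and Jensen's inequality,

$$
\mathbb E\,\Delta_n(\hat w,x)^2\le\frac{36}T\sum_t\mathbb EV_t^2. \tag{3}
$$

**Gradient rule.** Each $\ell_t$ is convex and $D$-Lipschitz. For any sequence of such losses, projected gradient descent with our step size satisfies $\sum_t(\ell_t(w_t)-\ell_t(w))\le RD\sqrt T$ [24]. Pinsker's inequality gives $2\mathbb EV_t^2\le\mathbb E[\ell_t(w_t)-\ell_t^q]$. Combining these with (2) and (3), and taking the infimum over $w$, proves the first bound.

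**Mean rule.** We use Grünbaum's inequality: a closed halfspace containing the mean of a log-concave distribution has probability at least $1/e$ [26].

**Lemma 2.** *Let $\pi$ be log-concave with mean $\bar w$. For every finite set $S$ of outputs and every distribution $q$ on $S$,*

$$
\mathrm{TV}\big(q,p_{\bar w}(\cdot\mid S)\big)\le2e\,\mathbb E_{v\sim\pi}\mathrm{TV}\big(q,p_v(\cdot\mid S)\big).
$$

*Proof.* Suppress $S$, and let $O=\{y:p_{\bar w}(y)>q(y)\}$. For $y\notin O$ put

$$
a_v(y)=p_v(O)q(y)-q(O)p_v(y).
$$

Then $0\le a_{\bar w}(y)\le q(y)$ and $\sum_{y\notin O}a_{\bar w}(y)=\mathrm{TV}(q,p_{\bar w})$. Writing $a_v(y)=(p_v(O)-q(O))q(y)+q(O)(q(y)-p_v(y))$ shows that $\sum_{y\notin O}a_v(y)^+\le\mathrm{TV}(q,p_v)$.

Fix $y\notin O$. The ratio $p_v(O)/p_v(y)$ is a sum of exponentials of linear functions of $v$, so it is convex. It is therefore at least its value at $\bar w$ on a halfspace containing $\bar w$. On that halfspace, with $\lambda=p_v(y)/p_{\bar w}(y)$, we have $a_v(y)\ge\lambda a_{\bar w}(y)$. Since $p_v(y)\le\lambda q(y)$, we also have $(q(y)-p_v(y))^+\ge(1-\lambda)^+a_{\bar w}(y)$. Hence

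$$
a_{\bar w}(y)\le e\,\mathbb E_v\big[a_v(y)^++(q(y)-p_v(y))^+\big].
$$

Summing over $y\notin O$ finishes the proof. ∎

Let $U_t=\mathbb E_{v\sim\pi_t}\exp(-\frac12(\ell_t(v)-\ell_t^q))$, where $\pi_1$ is uniform on $W$. We use $-\log U\ge1-U$, the inequality $1-\sum_y\sqrt{p(y)q(y)}\ge\frac12\mathrm{TV}(p,q)^2$, and Lemma 2. Given the past, $x_t$ and $S_t$, they yield

$$
\mathbb E[-\log U_t]\ge\tfrac12\,\mathbb E_{v\sim\pi_t}\mathrm{TV}\big(q(\cdot\mid S_t),p_v(\cdot\mid S_t)\big)^2\ge\frac{V_t^2}{8e^2}.
$$

The product of the $U_t$ telescopes to $\mathbb E_{v\sim\pi_1}\exp(-\frac12\sum_t(\ell_t(v)-\ell_t^q))$. Restrict this expectation to the copy of $W$ shrunk toward $w$ by the factor $1/(1+RDT)$. On that copy, $\sum_t\ell_t(v)\le\sum_t\ell_t(w)+1$. By (2),

$$
\sum_t\mathbb E[-\log U_t]\le\tfrac12TK+\tfrac12+d\log(1+RDT).
$$

Together with (3), this proves the second bound. ∎

An approximate mean is enough. A one-dimensional log-concave density of variance one is at most one [26]. So an error of $1/10$ in isotropic coordinates only replaces $1/e$ by $1/4$ in Lemma 2. Log-concave sampling [26] finds such a point with high probability in polynomial time, using only the stored lists.

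### A.3. A halfspace lemma

Let $\mathrm{Ber}(r)$ denote a string of $L$ independent bits, each equal to one with probability $r$. Let $\oplus$ denote bitwise addition modulo two. The next lemma says that a large, tight cluster is not much more likely to enter a halfspace than a single one of its points.

**Lemma 3.** *For every $r\in(0,1/2]$ and $\eta>0$ there is $r'\in(0,r)$ with the following property. Put $p=(r-r')/(1-2r')$, and let $z\sim\mathrm{Ber}(p)$ and $z'\sim\mathrm{Ber}(r')$ be independent, so that $z\oplus z'\sim\mathrm{Ber}(r)$. For every constant $A$, all large $N$, all $L\le A\log N$ and every closed halfspace $H\subset\mathbb R^L$, the set*

$$
G=\{z:\Pr(z\oplus z'\in H\mid z)\ge N^{-3}\}
$$

*satisfies $\Pr(G)\le N^\eta\Pr(z\oplus z'\in H)+N^{-3}$.*

*Proof.* Write kl for binary relative entropy, $\nu$ for the law $\mathrm{Ber}(r)$, and $I(x)=\sum_j\mathrm{kl}(x_j\|r)$ for $x\in[0,1]^L$. We need three facts.

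*(a) If $x\in H\cap[0,1]^L$, then $\nu(H)\ge e^{-I(x)-o(L)}$, uniformly in $H$ and $x$.*

Write $H=\{y:\theta^\top y\ge t\}$ and let $K=\lceil\sqrt L\rceil$. Divide $[0,1]$ into $K$ equal intervals. Group the coordinates by the interval containing $x_j$ and by whether $\theta_j\ge0$. In a group of size $l$, give all $x_j$ a common value that is a multiple of $1/l$. If $\theta_j\ge0$, round the upper endpoint of the interval up. Otherwise round the lower endpoint down. The new point $\tilde x$ lies in $H$, and $\|\tilde x-x\|_1=O(\sqrt L)$. By uniform continuity, $I(\tilde x)\le I(x)+o(L)$.

Consider the strings whose proportion of ones in each group is given by $\tilde x$. They are equally likely, and by the method of types their total probability is at least $(L+1)^{-2K}e^{-I(\tilde x)}$. Cyclic shifts within the groups split them into orbits of size at most $L^{2K}$. Each orbit averages to $\tilde x$, so it meets $H$. This proves (a).

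*(b) There is $C=C(r,\eta)$ such that, for all $a,b\in[0,1]$,*

$$
\mathrm{kl}(a\|r)\le(1+\eta/6)\,\mathrm{kl}(b\|r)+C(a-b)^2.
$$

Near $(r,r)$, the difference of the two entropies is $O(|a-b|\,|b-r|+|a-b|^2)$. The claim follows there from Young's inequality and $\mathrm{kl}(b\|r)\ge2(b-r)^2$. Away from $(r,r)$, use uniform continuity when $|a-b|$ is small, and boundedness otherwise.

*(c) The quantity $\kappa(r')=\sup_{b\ne r'}(b-r')^2/\mathrm{kl}(b\|r')$ tends to zero as $r'\to0$.*

Fix $\tau>0$ and take $r'<\tau$. For $b\le\tau$, we have $\mathrm{kl}(b\|r')\ge(b-r')^2/(2\tau)$. For $b>\tau$, we have $\mathrm{kl}(b\|r')\ge\tau\log(1/r')-\log2$. So the limit superior is at most $2\tau$, for every $\tau$.

Choose $r'$ with $3C\kappa(r')\le\eta/4$, and assume $\Pr(G)\ge N^{-3}$. Conditioning independent bits on an event of probability $P$ gives marginal relative entropies that sum to at most $\log(1/P)$. Thus, by data processing, $x'=\mathbb E[z\oplus z'\mid z\in G]$ satisfies

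$$
I(x')\le\log(1/\Pr(G))\le3\log N.
$$

For each $z\in G$, conditioning on $z\oplus z'\in H$ moves the mean of $z'$ by squared distance at most $3\kappa(r')\log N$. Average the conditioned means of $z\oplus z'$ over the law of $z$ given $G$. This gives a point $x\in H\cap[0,1]^L$ with $\|x-x'\|^2\le3\kappa(r')\log N$. By (b),

$$
I(x)\le\log(1/\Pr(G))+\tfrac34\eta\log N.
$$

Since $L\le A\log N$, fact (a) gives $\nu(H)\ge N^{-\eta}\Pr(G)$ for large $N$. ∎

### A.4. The hard distributions

**Parameters.** Fix an integer $k>\max(2,5/\delta)$, and put $m=k^2$ and $\eta=1/k$. Start with $r_0=1/2$. For $0\le i<m$, let $r_{i+1}$ and $p_i$ be the values $r'$ and $p$ that Lemma 3 gives for $r=r_i$. Let $g$ be the largest integer with $N:=g^{k(m+2)}\le n/2$, and set

$$
b_i=g^{k(i+1)},\qquad M_j=g^{m+1-j},\qquad L=\lceil4\log N/r_m\rceil.
$$

From now on, implicit constants depend only on $k$, and $n$ is large in terms of $k$. In particular $N=\Theta(n)$.

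**Trees.** A *chain of depth $j$* is a path with nodes at depths $0,\dots,j$. For $k\le j\le m$, the *bush of depth $j$* has one child per node at depths less than $j-k$, and $M_j$ children per node at depths $j-k,\dots,j-1$.

Each node has a *center* in $\{0,1\}^L$. The root center is uniform. A child of a depth-$i$ node receives its parent's center plus $\mathrm{Ber}(p_i)$ noise. A depth-$i$ node also carries a *cloud* of $b_i$ outputs, each equal to its center plus $\mathrm{Ber}(r_i)$ noise. All noises are independent. By the choice of $p_i$, every output at or below a depth-$i$ node differs from that node's center by $\mathrm{Ber}(r_i)$ noise.

The number $A_{j,i}$ of outputs at depth $i$ in the bush of depth $j$ satisfies

$$
A_{j,j}=b_jM_j^k=N,\qquad A_{j,i}\le\frac{Nb_i}{g\,b_j}\quad(i<j). \tag{4}
$$

**Inputs.** An input has a coordinate $J\in\{1,\dots,d\}$ and two independently generated *sides* $s=\pm1$. Every output on side $s$ has feature vector $se_J$. There are three kinds of *type*:

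- *Fair:* a chain of depth $m$ on each side.
- *Decoy $(j,\sigma)$*, for $k\le j\le m$: the bush of depth $j$ on side $\sigma$, and a chain of depth $j-1$ on the other side.
- *Single $\sigma$:* one uniform output on side $\sigma$, assigned depth zero, and nothing else.

Every type has at most $2N\le n$ outputs. Given all centers and all other outputs, an output takes any one value with probability at most $(1-r_m)^L\le N^{-4}$. So the probability $\chi_\tau$ that two outputs coincide in type $\tau$ is at most $1/N$. We call this event a *collision*.

**Labels.** Let $h=w_J\in[-1/2,1/2]$. Give each output on side $s$ the mass

$$
\frac{e^{hs}}{b_m}\ \ \text{(fair)},\qquad
\frac{t_{j,\sigma}\,e^{h(s-\sigma)}}{N}\ \ \text{(decoy $(j,\sigma)$)},\qquad
\beta_s\ \ \text{(single $s$)}.
$$

The functions $t_{j,\sigma}(h)$ and $\beta_s(h)$ are chosen below. To draw an example, first choose $J$ uniformly. Then choose a type and one of its outputs, the gold output, with probability proportional to mass, and generate the strings. If there is a collision, repeat with the same $J$. Within each type the mass is proportional to $e^{hs}$, so $q=p_w$ exactly.

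Let $\mu_h(\tau,i,s)$ be the total mass at depth $i$ on side $s$ in type $\tau$. Put $c_m=4$ and $c_i=1/m$ for $k\le i<m$. We require

$$
\sum_\tau\mu_h(\tau,i,s)=c_i\qquad(k\le i\le m). \tag{5}
$$

This system is triangular. Its solution is

$$
t_{i,s}=c_i-e^{hs}\frac{b_i}{b_m}-\frac1N\sum_{j>i}\big(t_{j,s}A_{j,i}+t_{j,-s}\,e^{2hs}b_i\big).
$$

Downward induction using (4) gives

$$
c_i/2\le t_{i,s}\le c_i,\qquad|\partial_ht_{i,s}|=O(b_i/b_m). \tag{6}
$$

Next choose $\beta_s$ so that

$$
\sum_{\tau,i}(1-\chi_\tau)\mu_h(\tau,i,s)=6. \tag{7}
$$

The fair and decoy types contribute at most $4+(m-k)/m+O(1/g)\le5$, so $\beta_s\ge1$.

We now record how the masses depend on $h$. A chain has mass $O(b_i/b_m)$ at depth $i$, with logarithmic derivative $O(1)$. By (4) and (6), the bush of depth $j$ has mass $O(b_i/b_j)$ at depth $i$, with logarithmic derivative $O(b_j/b_m)$. Using (5) and $\chi_\tau\le1/N$, we also get $|\partial_h\beta_s|=O(b_{k-1}/b_m)$. Hence, summing over types with positive mass,

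$$
\sum_\tau\frac{\big(\mu_h(\tau,i,s)-\mu_{-h}(\tau,i,s)\big)^2}{\mu_{-h}(\tau,i,s)}
=O\Big(\frac{h^2\max(b_i,b_{k-1})}{b_m}\Big). \tag{8}
$$

By (7), the gold side $s$ is uniform. Adding a fixed string to every center and output preserves both the construction and the collision event. So the gold string $y$ is uniform and independent of $J$ and $s$. **The free observations $(J,s,y)$ therefore have the same law for every $w$.** Equation (7) also shows that, given $J$, the type is fair with probability at least $\frac2{12}(1-1/N)\ge\frac17$.

### A.5. Information per call, and proof of Theorem 2

Take $w\in\{\pm a\}^d$ with $a=25\epsilon$, and fix a learner that makes at most $Q$ calls. Put

$$
\Lambda=(k+2)\,g^{2m+1}N^{2\eta},\qquad\xi_i=\Lambda/b_i.
$$

We construct a transcript that contains everything the learner sees, and bound its relative entropy.

**Delayed generation.** Complete an example only when it is first queried. Given $(J,s,y)$, make an *attempt*: draw $(\tau,i)$ with probability proportional to $\mu_h(\tau,i,s)$, choose the gold output uniformly at depth $i$ on side $s$, and generate the strings conditional on the gold string $y$. Repeat until there is no collision. This gives the correct conditional law and takes at most two attempts in expectation.

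Each attempt discloses $i$. To *open* an attempt is to disclose its type and all its strings. Attempts with $i<k$ are opened immediately.

**The view.** For $i\ge k$, we disclose the centers and clouds of the gold node and its ancestors, and of the nodes of depth at most $i-k$ on the other side. In every possible type these nodes form two paths, of depths $i$ and $i-k$. So, given $(J,s,y,i)$, the law of this *view* depends on neither the type nor $w$.

Call the view *good* if it has no collision and each of its clouds meets every halfspace of probability at least $3L^2/b_l$. Here $l$ is the depth of the cloud, and probability refers to the law of a cloud point given its center. Halfspaces cut out at most $2^{2L^2}$ subsets of the cube. By a union bound, the view is bad with probability at most $1/N+2(m+1)e^{-L^2}\le\xi_i$. Attempts with bad views are opened immediately.

**Claim.** *Given a good view and any type, a fixed decoder call returns an output outside the view with probability at most $\xi_i$.*

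The undisclosed nodes form at most $(k+2)g^{m+1}$ subtrees. Each is attached to a disclosed node of some depth $l\ge i-k$. Features are constant on each side. So an output from such a subtree can be returned only if it beats that node's entire cloud under $\theta$, with lexicographic ties.

The strings that do so are cut out by a halfspace, since a small perturbation of $\theta$ implements the tie-breaking. This halfspace misses the cloud, so it has probability at most $3L^2/b_l$. Apply Lemma 3 after adding the disclosed center to all strings, with $z$ the offset of the subtree's root. When $z\notin G$, take a union bound over the at most $2N$ outputs of the subtree. The subtree meets the halfspace with probability at most

$$
3L^2N^\eta/b_l+N^{-3}+2N\cdot N^{-3}\le N^{2\eta}/b_l.
$$

Since $b_l\ge b_i/g^m$, summing over the subtrees proves the claim.

**Opening independently of the type.** Count the creation of an attempt as its first *access*, and each decoder call on it as a further access. The first access *fails* if there is a collision. A later access fails if its answer lies outside the view. Given a good view and the type, each fixed access fails with probability at most $\xi_i$.

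We arrange that each of the first $\lfloor1/(4\xi_i)\rfloor$ accesses opens a still-unopened attempt with conditional probability exactly $2\xi_i$, whatever its type, and that every failure opens it. This is possible by induction. Before such an access, the attempt has survived the preceding accesses with probability at least $1/2$. Conditioning on survival therefore at most doubles probabilities, so the conditional failure probability $f$, given the type and transcript, is at most $2\xi_i$. Open on failure, and otherwise open with probability $(2\xi_i-f)/(1-f)$. This rule does not involve $w$. If the attempt survives all these accesses, open it at the next one.

This has two consequences.

- Until an attempt is opened, its answers are determined by its view. The view, its survival and its opening time carry no information about its type. At opening, the type therefore has law $\mu_h(\cdot,i,s)/c_i$. Given the type, the law of the remaining strings does not involve $w$.
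- For each $J$ and $i\ge k$, the expected number of openings is at most $7\xi_i$ times the expected number of accesses. Bad views contribute $\xi_i$ and random openings contribute $2\xi_i$. Each forced opening uses more than $1/(4\xi_i)$ accesses, so these contribute $4\xi_i$.

**Relative entropy.** Let $P_w$ be the law of the transcript, and let $w^J$ be $w$ with coordinate $J$ negated. For positive vectors $\mu,\mu'$ with sums $|\mu|,|\mu'|$,

$$
|\mu|\,\mathrm{KL}\Big(\frac\mu{|\mu|}\Big\|\frac{\mu'}{|\mu'|}\Big)\le\sum\Big(\mu\log\frac{\mu}{\mu'}-\mu+\mu'\Big)\le\sum\frac{(\mu-\mu')^2}{\mu'}.
$$

Only two kinds of step distinguish $P_w$ from $P_{w^J}$, both on examples with coordinate $J$.

- An attempt discloses $i$, together with the type if $i<k$. By (5) and (8), this contributes $O(a^2b_{k-1}/b_m)=O(a^2\Lambda/b_m)$.
- An opening at depth $i\ge k$ discloses the type. By (8), this contributes $O(a^2b_i/b_m)$. Multiplying by $7\xi_i$ gives $O(a^2\Lambda/b_m)$ per access.

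The expected total number of accesses is at most $3Q$. Also $b_m=N/g^k$ and $g^{2m+1+k}\le N^{3/k}$. The chain rule gives

$$
\sum_{J=1}^d\mathrm{KL}(P_w\|P_{w^J})=O\big(Qa^2\Lambda/b_m\big)=O\big(Qa^2N^{-1+5/k}\big). \tag{9}
$$

**Conclusion.** Suppose $Q\le n^{1-\delta}d/\epsilon^2$. Since $5/k<\delta$, the right side of (9) is at most $d/8$ once $n\ge n_\delta$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(P_w,P_{w^J})$ over $w$ and $J$ is at most $1/4$.

We finish with Assouad's argument [27]. Fair inputs with coordinate $J$ have probability at least $1/(7d)$, and their conditional law does not depend on $w$. On each of them, side $+1$ has probability $(1+\tanh w_J)/2$. So the errors of any predictor on such an input, under $w$ and under $w^J$, sum to at least $\tanh a$. Averaging over $w$, the learner's expected error is at least

$$
\frac17\cdot\frac{\tanh a}{2}\cdot\Big(1-\frac14\Big)>\epsilon,
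$$

because $a=25\epsilon\le1/2$ and $\tanh a\ge0.9a$ on this range. Some $w$ therefore has expected error greater than $\epsilon$. ∎
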